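# Optimal transmissions for robotic systems and the gain from biased Riemannian splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which arrangement of actuators minimizes the torque-squared cost of a fully actuated mechanism. The motors are identical, have inertia, and act through a fixed transmission without mass or losses. For mechanisms with at least two degrees of freedom, we prove that a single transmission is essentially as good as a separate one for each task. On a compact set of rest-to-rest tasks, and with no additional motors, it can meet any continuous budget lying strictly above the task-by-task optimum. Without potential forces, this optimum is $24L^2/T^3$ for a move of length $L$ and duration $T$, half the cost given by inertia matching. It can be approached for all moves in a compact set at once, up to an arbitrarily small additive error. In the same uniform sense, no transmission improves on inertia matching if there is only one degree of freedom, or if the paths are planned as minimizing geodesics of any metric.

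## 1. Introduction

The effort spent by a robot along a trajectory $q(t)$ in its $d$-dimensional configuration manifold $Q$ is commonly measured by

$$\int_0^T \tilde g(F,F)\,dt,\qquad F=g(\nabla_{\dot q}\dot q,\bullet)+dV. \tag{1.1}$$

Here $g$ is the mass metric, $V$ is a potential, and the cometric $\tilde g$ records how the actuators are attached. Cabrera and Hatton [3] studied this cost, with $V=0$, for general pairs $(g,\tilde g)$. Its minimizers are their *biased splines*, which in general leave the geodesics of $g$ even when they start and end at rest.

Their examples show that the optimal motions of an arm change when its motors are rearranged. This raises two questions. Which arrangement is best? And how much is gained by planning with biased splines rather than geodesics?

The first question needs motors with inertia, since otherwise a larger gear reduction is always better. Let $g_0$ be the mass metric of the bare mechanism, and let $\operatorname{dist}$ be its distance. A transmission makes the motor angles functions of $q$. The rotors then contribute a metric $k$ on $Q$, which determines both tensors in (1.1):

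$$g=g_0+k,\qquad \tilde g=k^*. \tag{1.2}$$

We write $C_k(x,y,T)$ for the infimum of (1.1) over rest-to-rest motions from $x$ to $y$ of duration $T$.

**Classic inertia matching.** For one axis and a constant gear ratio, the best design makes the reflected rotor inertia equal to that of the load [13]. In our notation, this is the choice $k=g_0$. When $V=0$ and $g_0$ is complete, it gives

$$C_{g_0}(x,y,T)=48\operatorname{dist}(x,y)^2/T^3,$$

and the optimal paths are geodesics. It can be built with $d$ motors only if $g_0$ is flat.

**General transmissions.** Suppose that $d\ge2$ and $V=0$, and fix a compact set $K\subset Q$ and $\varepsilon>0$. We show that any given transmission can be modified, keeping its motors, so that

$$\frac{24\operatorname{dist}(x,y)^2}{T^3}\ \le\ C_k(x,y,T)\ \le\ \frac{24\operatorname{dist}(x,y)^2+\varepsilon}{T^3}\qquad\text{for all }x,y\in K,\ T>0. \tag{1.3}$$

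The lower bound holds for every transmission, with any number of motors. The curvature of $g_0$ plays no role.

The upper bound is a case of our main result, Theorem 4.1, which allows any smooth potential. It concerns a continuous budget on a compact set of tasks. If each task can be done under budget with a transmission built for it alone, then one transmission does them all under budget.

**The gain from biasing.** Let $V=0$, let $g_0$ be complete, and let $K$ have nonempty interior. Consider the least constant $\Theta$ such that, for every $\varepsilon>0$, some transmission performs all unit-time moves in $K$ at cost at most $\Theta\operatorname{dist}^2+\varepsilon$. Corollary 4.2 and Theorem 5.1 determine it.

| Allowed paths | $d=1$ | $d\ge2$ |
|---|---|---|
| Minimizing geodesics of a metric of the designer's choice, with any timing | 48 | 48 |
| All paths | 48 | 24 |

Once the hardware is optimized for each method, biased splines thus gain exactly a factor of two over geodesic planning.

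**Robot design and planning.** Inertia matching was extended to geared mechanisms with several joints by Chen and Tsai [4]. Van de Straete and De Schutter [14] optimized a variable ratio together with the trajectory of a single inertial load. The scalar problem behind our constant 24 is of that kind, and we do not claim it as new. Girard and Asada [5] lower the torques of a robot with actuators that shift gears, and recent co-design methods [15, 16] optimize finitely many transmission parameters for chosen tasks. Geodesic planning is used both in motor control [1] and in robotics [9].

To our knowledge, two things here are new. One fixed transmission can serve all tasks at once, and this is impossible for a single axis or a geodesic planner. Our construction borrows the idea of corrugation from Nash [10] and Gromov [7]. Networks of thin channels are likewise familiar from the approximation of Finsler metrics [2].

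**Overview of key concepts.** A good design for one task is a cam. It lets the rotor gain speed while the load hardly moves, and then hands the energy over to the load. When $d\ge2$, there is room in $Q$ to give each of finitely many tasks its own thin *track*, carrying the gear ratios of its cam. The controller then selects a gear by selecting a path.

To obtain a prescribed ratio along a track, we make the motor angles zigzag. Turning the corners of a fine zigzag would seem to require enormous torques. The main observation, Lemma 4.3, is that the load can supply the turning force while the gear ratio is changing, at no cost to the motors. The resulting transmissions obey bounds independent of the number of tracks, so the trip to a nearby track is cheap.

**Outline of the paper.** Section 2 fixes the setting, and Section 3 treats a single task. In Section 4, we state and prove the main theorem. Section 5 gives the obstruction for geodesic planning and some examples. Appendix A contains the coordinate formulas for the deformation.

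**About the presentation.** The results concern the ideal model (1.2). Our transmissions are smooth and nonsingular, but they become finely corrugated as $\varepsilon\to0$. They establish the limit of what a design can achieve, and we make no claim about their manufacture.

## 2. Preliminaries on the geometric setting: transmissions and costs

In this section, we derive (1.2) and record two estimates. Throughout, $Q$ is a connected manifold without boundary, and $g_0$ and $V$ are smooth. Completeness is not assumed unless stated, so obstacles and joint limits may be removed from $Q$. We write $|\cdot|_0$ for the norm of $g_0$.

### 2.1 The mass metric and the torque cometric

Consider $N\ge d$ identical motors mounted on the base, in units for which each rotor has inertia one. Their angles $\phi^1,\dots,\phi^N$ are smooth functions of $q$, defined locally up to constants. Full actuation means that

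$$k=\sum_i d\phi^i\otimes d\phi^i$$

is positive definite. The total mass metric is then $g=g_0+k$.

Torques $\tau_i$ produce the force $F=\sum\tau_i\,d\phi^i$. The least value of $\sum\tau_i^2$ for a given $F$ is $k^*(F,F)$, where $k^*$ is the dual of $k$. This proves (1.2). For $N=d$, the cometric $k^*$ is the torque-cost cometric of [3].

We call any Riemannian metric $k$ a *transmission*. Every such metric is induced by a smooth embedding in some $\mathbb R^N$ [11], so it can be realized with enough motors. If $\Psi$ is a diffeomorphism of $Q$ and $\lambda>0$, then $\lambda^2\Psi^*k$ is realized with the *same* motors as $k$, through the angles $\lambda\,\phi^i\circ\Psi$.

### 2.2 Tasks and their costs

A *task* is a triple $(x,y,T)\in Q\times Q\times(0,\infty)$. A *motion* for it is an $H^2$ curve $q:[0,T]\to Q$ from $x$ to $y$ with $\dot q(0)=\dot q(T)=0$. We write $|F|^2=k^*(F,F)$, denote the cost (1.1) by $I_k(q)$, and set $C_k=\inf I_k$.

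Motions can be concatenated. When $V=0$, rescaling time gives $C_k(x,y,T)=C_k(x,y,1)/T^3$. We also recall that a scalar rest-to-rest motion $\sigma$ with displacement $L$ satisfies

$$\int_0^T\ddot\sigma^2\,dt\ge 12L^2/T^3, \tag{2.1}$$

with equality for the cubic polynomial.

**Example 2.1** (Inertia matching). Let $V=0$. A covariant acceleration $a$ costs $h(a,a)$, where the induced metric of [3] has the matrix

$$h=gk^{-1}g=4g_0+(g_0-k)k^{-1}(g_0-k)\ \ge\ 4g_0. \tag{2.2}$$

Thus $k=g_0$ makes every acceleration as cheap as possible. The cost is then four times the Riemannian spline functional of $g_0$ [12]. Since $|a|_0\ge|\frac{d}{dt}|\dot q|_0|$, inequality (2.1) gives $C_{g_0}\ge48\operatorname{dist}^2/T^3$. Equality holds along a minimizing geodesic with cubic timing.

The next lemma bounds the force by the power it delivers. We call the angle $\beta$ appearing in it the *gear angle*, since $\tan\beta$ is the ratio of rotor speed to load speed.

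**Lemma 2.2.**

*(a) Let $V=0$, and write $s=|\dot q|_g$, $|\dot q|_0=s\cos\beta$ and $|\dot q|_k=s\sin\beta$. Then $|\dot s|\le|F|\sin\beta$ almost everywhere.*

*(b) Let $V$ be arbitrary, and let $q=c\circ\sigma$, where $c$ is a smooth curve parameterized by $g$-arclength. Then*

$$|F|^2\ \ge\ \frac{\big(\ddot\sigma+(V\circ c)'(\sigma)\big)^2}{1-|c'(\sigma)|_0^2}.$$

**Proof:** In (a), $s$ is absolutely continuous and $|s\dot s|=|\langle F,\dot q\rangle|\le|F|\,|\dot q|_k$. On $\{s=0\}$ we have $\dot s=0$ almost everywhere, and $\beta\in[0,\pi/2]$ may be chosen arbitrarily. In (b), use $\langle F,c'\rangle=\ddot\sigma+(V\circ c)'$ and $|c'|_k^2=1-|c'|_0^2$. $\square$

The second estimate says that short moves are cheap. It will be essential that no derivative of $k$ enters it.

**Lemma 2.3.** *Let $K_0\subset\operatorname{int}K_1$ be compact sets, and let $M\ge1$ and $\varepsilon>0$. For every sufficiently small $t_0>0$, there is $\delta>0$ with the following property. If*

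$$M^{-1}g_0\le k\le Mg_0\quad\text{on }K_1, \tag{2.3}$$

*then $C_k(x,x',t)\le\varepsilon$ whenever $x,x'\in K_0$, $\operatorname{dist}(x,x')\le2\delta$ and $t_0/2\le t\le2t_0$.*

**Proof:** For small $\delta$, the $g$-distance $L$ from $x$ to $x'$ is at most $2\delta\sqrt{1+M}$. Since $g\ge g_0$, it is realized by a $g$-geodesic in $K_1$. Follow this geodesic with cubic timing. On $K_1$ we have $k^*\le(1+M)g^*$ and $k^*\le Mg_0^*$, so the cost is at most

$$24(1+M)L^2/t^3+2Mt\max_{K_1}|dV|_0^2.$$

Choose $t_0$ to make the second term small, and then $\delta$ to make the first term small. $\square$

## 3. The optimal cost of a single task

In this section, we introduce the benchmark against which transmissions will be measured, and we compute it when $V=0$.

### 3.1 Cam motions

A *cam motion* for the task $(x,y,T)$ is a pair $(c,\sigma)$, where

- $c:[0,\Sigma]\to Q$ is a smooth curve from $x$ to $y$ with $0<|c'|_0<1$;
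- $\sigma:[0,T]\to[0,\Sigma]$ is a $C^2$ bijection with $\dot\sigma>0$ on $(0,T)$ and $\dot\sigma(0)=\dot\sigma(T)=0$.

Its gear angle $\beta^*\in(0,\pi/2)$ is given by $\cos\beta^*=|c'|_0$, and its cost is

$$J(c,\sigma)=\int_0^T\left(\frac{\ddot\sigma+(V\circ c)'(\sigma)}{\sin\beta^*(\sigma)}\right)^2dt. \tag{3.1}$$

Physically, the load runs on a rail $c$ and is driven by one motor through a cam. For $d\ge2$, we define $C_*(x,y,T)$ as the infimum of $J$ over the cam motions of the task.

**Lemma 3.1.** *If $d\ge2$, then $C_k\ge C_*$ for every transmission $k$.*

**Proof:** The functional $I_k$ is continuous in $H^2$, and smooth motions that are constant near both ends are dense. Take such a motion. In a chart at $x$, add to it a small vector multiple of $t^2$, cut off away from $t=0$, and do likewise at $y$. The motion now begins and ends along straight segments.

Since $d\ge2$, a $C^2$-small perturbation supported in $(0,T)$ removes all interior zeros of $\dot q$, by the density of immersions [8, Ch. 2]. The result has the form $c\circ\sigma$, with $c$ smooth and parameterized by $g$-arclength. Then $(c,\sigma)$ is a cam motion, and $J(c,\sigma)\le I_k(c\circ\sigma)$ by Lemma 2.2(b). $\square$

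### 3.2 The case without potential

**Proposition 3.2.** *Let $V=0$. In every dimension, each transmission satisfies $C_k(x,y,T)\ge24\operatorname{dist}(x,y)^2/T^3$. If $d\ge2$, then*

$$C_*(x,y,T)=24\operatorname{dist}(x,y)^2/T^3.$$

**Proof:** Let $s\ge0$ be absolutely continuous and vanish at $0$ and $T$. Suppose that $|\dot s|\le f\sin\beta$, and put $L=\int s\cos\beta\,dt$. We claim that

$$\int_0^Tf^2dt\ge24L^2/T^3. \tag{3.2}$$

This gives both lower bounds. It applies to motions by Lemma 2.2(a), and to cam motions with $s=\dot\sigma$. In each case, $L$ is the $g_0$-length of the path.

By scaling, assume $L=T=1$. Put $S=\max s$ and

$$p(s)=\sqrt{12}\,\big(\sqrt{S+s}+\sqrt{S-s}\big).$$

Then $p^2+(24s/p)^2=48S$ and $\int_0^Sp\,ds=\frac43\sqrt{24}\,S^{3/2}$. Two applications of $2ab\le a^2+b^2$ give

$$2p|\dot s|+48s\cos\beta\ \le\ f^2+p^2\sin^2\beta+p^2\cos^2\beta+(24s/p)^2=f^2+48S.$$

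Since $s$ rises from $0$ to $S$ and returns to $0$, integration yields

$$\int_0^1f^2dt\ \ge\ \tfrac{16}{3}\sqrt{24}\,S^{3/2}-48S+48.$$

The right side is convex in $S$, and its minimum is $24$, at $S=3/2$. This proves (3.2).

For the upper bound, define on $[0,1/4]$

$$s=6\sqrt2\,t\sqrt{1-8t^2},\qquad \sin^2\beta=\frac{1-16t^2}{1-8t^2}. \tag{3.3}$$

Put $s=3/2$ and $\beta=0$ on $[1/4,1/2]$, and extend symmetrically to $[0,1]$. Then $s$ is $C^1$ and $\beta$ is continuous. On $[0,1/4]$ we have $s\cos\beta=24t^2$ and $\dot s^2/\sin^2\beta=72(1-16t^2)$. The total length is therefore $1$. The first and last quarters cost $12$ each, and $\dot s=0$ in between.

Regard $\beta$ as a function of $\sigma=\int_0^ts$. Approximate it uniformly by smooth functions $\beta_j\ge\beta/2$ with values in $(0,\pi/2)$. By dominated convergence, the costs tend to $24$ and the lengths tend to $1$. After rescaling $\sigma$ and $t$, these data define cam motions along any immersed curve from $x$ to $y$. Such curves have lengths arbitrarily close to $\operatorname{dist}(x,y)$. $\square$

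The profile (3.3) asks for a high ratio at the two ends of a move and a low ratio in the middle. But the middle of one move is the end of another. The next section resolves this conflict.

## 4. One transmission for all tasks

### 4.1 The main theorem

**Theorem 4.1.** *Let $d\ge2$, and let $V$ be any smooth potential. Let $\mathcal T$ be a compact set of tasks, and let $B:\mathcal T\to\mathbb R$ be continuous with $B>C_*$. For every transmission $k_0$, there are $\lambda>0$ and a compactly supported diffeomorphism $\Psi$ of $Q$ such that $k=\lambda^2\Psi^*k_0$ satisfies*

$$C_*\le C_k<B\quad\text{on }\mathcal T.$$

*The map $\Psi$ can be taken arbitrarily $C^0$-close to the identity.*

Taking $\mathcal T$ to be a point shows that $C_*=\inf_kC_k$. The hypothesis $B>C_*$ therefore says exactly that each task can be done under budget by some transmission.

**Corollary 4.2.** *Let $d\ge2$ and $V=0$. For every transmission $k_0$, compact set $K\subset Q$ and $\varepsilon>0$, there is a transmission $k=\lambda^2\Psi^*k_0$ satisfying (1.3).*

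**Proof:** By Proposition 3.2, the theorem applies to $\mathcal T=K\times K\times\{1\}$ and $B=24\operatorname{dist}^2+\varepsilon$. Then rescale time. $\square$

The rest of this section proves the theorem.

### 4.2 The force along a track

Let $k=\Psi^*\bar k$, where $\bar k$ is a metric and $\Psi$ is a diffeomorphism. Let $\gamma(\ell)$ be a curve parameterized by $g_0$-arclength. We call $\gamma$ a *track* and $Y=\Psi\circ\gamma$ its *motor path*. Along $Y$, we use $\bar k$ to measure lengths and to identify vectors with covectors. In particular, $|F|=|\Psi_*F|$, where $\Psi_*F=F\circ(D\Psi)^{-1}$.

Let $r$, $e$ and $\kappa$ be the arclength, unit tangent and geodesic curvature vector of $Y$. The gear angle satisfies $\tan\beta=dr/d\ell$. The covector $\xi=\Psi_*\big(g_0(\gamma',\bullet)\big)$ takes the value $d\ell/dr$ on $e$, so

$$\xi=\cot\beta\;e+n,\qquad n\perp e. \tag{4.1}$$

We call $n$ the *steering vector*. We write $\beta_r=d\beta/dr$ and $V'=d(V\circ\gamma)/d\ell$.

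**Lemma 4.3.** *A motion along $\gamma$ with $g$-arclength $\sigma(t)$ requires the force*

$$\Psi_*F=\frac{\ddot\sigma+V'\cos\beta}{\sin\beta}\,e+(\ddot\sigma\cos\beta+V')\,n+\dot r^2(\kappa-\beta_r n)+\Psi_*\nu, \tag{4.2}$$

*where the covector $\nu=\dot\ell^2g_0(\nabla^{g_0}_{\gamma'}\gamma',\bullet)+dV-V'g_0(\gamma',\bullet)$ annihilates $\gamma'$.*

**Proof:** The covector $g(\nabla_{\dot q}\dot q,\bullet)$ is the Euler–Lagrange expression of the kinetic energy, so it is linear in $g$. Adding the contributions of $k$, $g_0$ and $V$ gives

$$\Psi_*F=\ddot r\,e+\dot r^2\kappa+(\ddot\ell+V')\,\xi+\Psi_*\nu.$$

From $\dot r=\dot\sigma\sin\beta$ and $\dot\ell=\dot\sigma\cos\beta$, we obtain

$$\ddot r+\ddot\ell\cot\beta=\ddot\sigma/\sin\beta,\qquad \ddot\ell=\ddot\sigma\cos\beta-\dot r^2\beta_r.$$

Now substitute (4.1). $\square$

The first term of (4.2) is the cam torque in (3.1). The third term shows that an arbitrarily sharp turn of the motor path is balanced, at every speed, if $\kappa=\beta_rn$. The last term is the force that a rail would supply. It is cheap when the gear ratio across the track is large.

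### 4.3 Building finitely many tracks

For $A\ge2$, call a cam motion *$A$-bounded* if $1/A\le\beta^*\le\pi/2-1/A$ and if $T$, $\dot\sigma$, $J$ and the geodesic curvature of $c$ for $g_0$ are all at most $A$. A finite family of cam motions is in *general position* if only finitely many parameter values correspond to crossings or self-crossings of its curves.

**Proposition 4.4.** *Let $d\ge2$. Fix $k_0$, compact sets $K_0\subset\operatorname{int}K_1$, and numbers $A\ge2$ and $\varepsilon>0$. There are $\lambda$ and $M$ with the following property. For every finite family of $A$-bounded cam motions in $K_0$, in general position, there is a diffeomorphism $\Psi$ supported in $K_1$ such that:*

1. *$k=\lambda^2\Psi^*k_0$ satisfies (2.3);*
2. *the task of each member $(c,\sigma)$ has cost $C_k\le J(c,\sigma)+\varepsilon$.*

*The map $\Psi$ can be taken arbitrarily $C^0$-close to the identity.*

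The point is that $M$ does not depend on the family.

**Proof:** Choose $\Lambda$ with $\Lambda^{-2}g_0\le k_0\le\Lambda^2g_0$ on $K_1$. Fix $\lambda$ with $\lambda\Lambda<\tan(1/A)$, and put $\bar k=\lambda^2k_0$. The gear ratios of $\bar k$ are then below all those required by the cams.

The construction uses a number $m\ge1$, a small number $\mu\le1/40$, and a mesh, which is taken small after $\mu$ and the family are fixed. Constants written $C$ or $O(\cdot)$ depend only on $g_0,V,k_0,K_1,A,\lambda$. Constants written $C'$ may also depend on the family. Neither kind depends on $m$, $\mu$ or the mesh.

Reparameterize each curve $c$ as a track $\gamma(\ell)$. Let $\beta^0$ and $n^0$ be its gear angle and steering vector for $\Psi=\mathrm{id}$. They satisfy $C^{-1}\le\cot\beta^0\le C$ and $|n^0|\le C$.

*Step 1: cells.* From each track remove finitely many relatively open intervals, of total length at most $\mu$, containing its ends and all its crossings. What remains is a finite union of disjoint embedded compact arcs.

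Around each arc, the normal exponential map of $g_0$ gives coordinates $(\ell,z)\in\mathbb R\times\mathbb R^{d-1}$. On the axis $z=0$, the metric $g_0$ is Euclidean and $g_0(\gamma',\bullet)=d\ell$. We take these coordinate tubes disjoint, contained in $K_1$, and meeting the tracks only along their axes.

Divide the arcs into cells no longer than the mesh. Steps 2–5 treat one cell, which we translate to $[0,w]$. On the target side of $\Psi$, we call the first coordinate $u$. Put

$$\eta=\mu w,\qquad u_0=5\eta,\qquad u_1=w/2,\qquad u_2=w-5\eta.$$

We distinguish three disjoint subsets of the cell:

- the *end zones*, within $2\eta$ of $0$ or $w$;
- the *corner zones*, $|u-u_j|\le2\eta$;
- the *bulk*, formed by the points of $[u_0,u_2]$ at distance at least $3\eta$ from every $u_j$.

The complement of the bulk has length $22\mu w$.

*Step 2: the motor path.* Fix a unit vector $z_0\in\mathbb R^{d-1}$. Using the norm of $\bar k$ at the origin of the cell, choose $H\ge0$ with

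$$\big|(\tfrac12,Hz_0)\big|+\big|(\tfrac12,-Hz_0)\big|=\tan\beta^*(0).$$

At $H=0$, the left side is at most $\lambda\Lambda$, which is less than the right side. It is always at least $2H\lambda/\Lambda$. Hence a solution exists, and $H\le C$.

Join the apex $(u_1,Hwz_0)$ to $(u_0,0)$ and to $(u_2,0)$ by short $\bar k$-geodesics. After magnification by $1/w$, the coefficients of $\bar k$ approach constants, with all derivatives, as the mesh shrinks. The two geodesics therefore approach straight lines in $C^2$. For a small mesh, they extend to graphs over the whole cell, with first derivatives bounded by $C$ and second derivatives bounded by $1/w$.

Follow the axis, then the two geodesics, then the axis again. On each interval $|u-u_j|\le\eta$, interpolate between the two adjacent graphs with a standard cutoff. These graphs agree at $u_j$, so we obtain a smooth curve $Y(u)=(u,\zeta(u))$ with

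$$|\zeta|\le Cw,\qquad|\zeta'|\le C,\qquad C^{-1}\le|Y'|\le C,\qquad|\kappa|\le C/\eta. \tag{4.3}$$

It has $\kappa=0$ on the bulk. For a small mesh, its length is $w(\tan\beta^*(0)+O(\mu))$.

*Step 3: the gear angle.* Choose a smooth function $P$ on the cell, with $C^{-1}\le P\le C$, such that

$$P=\cot\beta^0\ \text{ on the end zones},\qquad P=\cot\Big(\frac\pi4+\frac{u-u_j}{4\eta}\Big)\ \text{ on the corner zones}.$$

Let $\varphi$ be a cutoff with values in $[0,1]$, equal to $0$ on these zones and to $1$ on the bulk. Define $\beta(u)$ by

$$\cot\beta=(1-\varphi)P+\varphi\bar P,$$

where the constant $\bar P$ is determined by $\int_0^w\cot\beta\,|Y'|\,du=w$. The length estimate of Step 2 gives $\bar P=\cot\beta^*(0)+O(\mu)$. Thus $C^{-1}\le\cot\beta\le C$ for small $\mu$.

The function $\ell(u)=\int_0^u\cot\beta\,|Y'|$ is a diffeomorphism of the cell, equal to the identity on the end zones. Its inverse $u=\theta(\ell)$ satisfies $C^{-1}\le\theta'\le C$.

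*Step 4: the steering vector.* Take cutoffs with values in $[0,1]$ as follows. Let $\chi_{\rm end}$ be supported in the end zones and equal to $1$ near $0$ and $w$. Let $\chi_j$ be supported in the $j$-th corner zone and equal to $1$ for $|u-u_j|\le\eta$. Set

$$n=\chi_{\rm end}\,n^0+\sum_{j=0}^2\chi_j\,\kappa/\beta_r,\qquad \xi=\cot\beta\;e+n.$$

On the corner zones, $\beta_r=1/(4\eta|Y'|)$. Hence $n$ is smooth and normal to $Y$. We claim that

$$|n|\le C,\qquad|\kappa-\beta_rn|\le C'. \tag{4.4}$$

The first bound follows from (4.3). For the second, there are three cases.

- For $|u-u_j|\le\eta$, the expression vanishes.
- On the end zones, it equals $\kappa-\chi_{\rm end}\beta^0_rn^0$, computed along $\gamma$ itself.
- Elsewhere, its norm is at most $|\kappa|$, and $Y$ is locally either a $\bar k$-geodesic or the track $\gamma$.

This proves (4.4). Note also that $n=0$ on the bulk.

*Step 5: the diffeomorphism.* Apply Lemma A.1 to $\zeta$, $\theta$ and

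$$b_i(\ell)=-\theta'(\ell)\,\big\langle\xi(\theta(\ell)),\partial_{z^i}\big\rangle,\qquad\psi(\ell)=m^{\varphi(\theta(\ell))}.$$

We have $|b|\le C$. Near the ends of the cell, $\xi=du$ and so $b=0$. The lemma gives a diffeomorphism $\Psi$, supported in a box of size $O(w)$ over the cell, such that

$$\Psi(\ell,0)=Y(\theta(\ell)),\qquad\partial_{z^i}\Psi(\ell,0)=\psi\,(\partial_{z^i}+b_iY').$$

Its gear angle is $\beta$, because $\theta'|Y'|=\tan\beta$. Since $\langle\xi,Y'\rangle=1/\theta'$, we have $\langle\xi,\partial_\ell\Psi\rangle=1$ and $\langle\xi,\partial_{z^i}\Psi\rangle=0$. Thus $\xi=\Psi_*d\ell$, and the steering vector is $n$.

In the same way, $\Psi_*dz^i=\psi^{-1}(dz^i-\zeta_i'\,du)$. The covector $\nu$ of Lemma 4.3 is a combination of the $dz^i$. Therefore

$$|\Psi_*\nu|\le C|\nu|_0\ \text{ everywhere},\qquad|\Psi_*\nu|\le C|\nu|_0/m\ \text{ on the bulk}. \tag{4.5}$$

For a small mesh, the boxes lie in the tubes, have disjoint interiors, and carry a metric $g_0$ within a factor of two of the Euclidean one. The maps therefore combine into one diffeomorphism $\Psi$, whose displacement tends to zero with the mesh. By Lemma A.1, the bound (2.3) holds with $M$ depending only on $m$ and the constants $C$.

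Outside the cells, the tracks keep the data $\beta^0,n^0$. So (4.4) and the first bound in (4.5) hold there too.

*Step 6: the cost.* Fix a member $(c,\sigma)$ of the family. Let $\mu\to0$, with the mesh small enough for each $\mu$.

Call a value of $\ell$ *regular* if it lies in a cell and $\theta(\ell)$ is in the bulk. The other values have measure at most $C'\mu$. At regular values, $n=\kappa=0$ and $\beta=\beta^*+O(\mu)$. Everywhere, $C^{-1}\le\cot\beta\le C$.

It follows that the $g$-arclength $\int_0^\ell d\ell/\cos\beta$ converges uniformly to the cam parameter $\int_0^\ell d\ell/\cos\beta^*$. In particular, the $g$-length $\Sigma_\mu$ of the track tends to $\Sigma$. Traverse the track with $g$-arclength $(\Sigma_\mu/\Sigma)\,\sigma(t)$. This defines a motion $q_\mu=\gamma\circ\ell_\mu$ for the task, and $\ell_\mu(t)$ converges uniformly to the position along the track in the cam motion. Moreover, $|\nu|_0\le C$ by $A$-boundedness.

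On each compact subinterval of $(0,T)$, the speed $\dot\ell_\mu$ has a positive lower bound independent of $\mu$. The time spent at nonregular values therefore tends to zero. During this time the force stays bounded as $\mu\to0$, by (4.2), (4.4) and (4.5).

At regular values, the second and third terms of (4.2) vanish. The coefficient of $e$ differs from the cam torque by a uniform $o(1)$, and the last term is at most $C/m$. Hence

$$\limsup_{\mu\to0}I_k(q_\mu)^{1/2}\le J(c,\sigma)^{1/2}+C/m.$$

Since $J\le A$, we can choose $m$, independently of the family, so that the square of the right side is at most $J+\varepsilon/2$. This fixes $M$. Finally, take $\mu$ small enough for all members of the family. $\square$

### 4.4 From finitely many tasks to all tasks

**Proof of Theorem 4.1:** The lower bound is Lemma 3.1.

For each task in $\mathcal T$, choose a cam motion with $J<B$. The cost $J$ is continuous under $C^2$-small changes of $c$ and linear rescalings of time. Such changes produce cam motions for all nearby tasks.

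By compactness of $\mathcal T$ and continuity of $B$, we obtain numbers $\varepsilon,t_1>0$ and $A$, a compact set $K_0$, and a set $\mathcal F$ of $A$-bounded cam motions in $K_0$ with two properties:

- $\mathcal F$ is open under $C^2$ perturbations of $c$;
- for $(x,y,T)\in\mathcal T$ and $0\le t_0\le t_1$, the task $(x,y,T-2t_0)$ has a cam motion in $\mathcal F$ with $J<B(x,y,T)-4\varepsilon$.

Fix a compact neighborhood $K_1$ of $K_0$. Proposition 4.4 provides $\lambda$ and $M$. Lemma 2.3 then provides $t_0\le t_1$ and $\delta$. Only now do we choose the tracks.

Select finitely many tasks $(x_i,y_i,T_i)\in\mathcal T$ such that every $(x,y,T)\in\mathcal T$ has an index $i$ with

$$\operatorname{dist}(x,x_i)<\delta,\quad\operatorname{dist}(y,y_i)<\delta,\quad|T-T_i|<t_0,\quad B(x_i,y_i,T_i)<B(x,y,T)+\varepsilon.$$

For each $i$, take a cam motion in $\mathcal F$ for $(x_i,y_i,T_i-2t_0)$ with cost $J_i<B(x_i,y_i,T_i)-4\varepsilon$.

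Immersions with normal crossings are dense among immersions [6, Ch. III, §3]. Since $d\ge2$, an arbitrarily small perturbation therefore puts these curves in general position. We choose it so that the motions stay in $\mathcal F$, the strict bounds on $J_i$ persist, and the endpoints move by less than $\delta$. Let $\Psi$ be given by Proposition 4.4 for this family.

To perform $(x,y,T)$, move from $x$ to the start of track $i$, perform the task of that track, and then move to $y$. Give each of the two short moves the time $t_0+(T-T_i)/2$, which lies in $[t_0/2,2t_0]$. Lemma 2.3 and Proposition 4.4 yield

$$C_k(x,y,T)\le\varepsilon+(J_i+\varepsilon)+\varepsilon<B(x_i,y_i,T_i)-\varepsilon<B(x,y,T).\qquad\square$$

**Remark 4.5** (The additive error). The term $\varepsilon$ in (1.3) cannot be omitted. Fix $k$, let $V=0$ and $T=1$, and take $y=x+\eta v$ in a chart. A motion of cost $O(\eta^2)$ has speed $O(\eta)$ by Lemma 2.2(a), so its covariant acceleration is $\ddot q+O(\eta^2)$. By (2.1) and (2.2),

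$$C_k(x,y,1)=12\eta^2h(v,v)+o(\eta^2)\ge48\operatorname{dist}(x,y)^2+o(\eta^2).$$

Thus a fixed transmission cannot beat inertia matching on infinitesimal moves. By Corollary 4.2, it can nearly halve the cost of all moves in $K$ longer than any prescribed length.

## 5. Geodesic planning and the role of the bias

In this section, $V=0$. We show that the gain disappears if the paths are chosen as geodesics, and we then give examples.

### 5.1 Consistent planners

A *planner* on $K\subset Q$ assigns to each pair of distinct points $x,y\in K$ a smooth embedded arc $\Gamma(x,y)\subset Q$ from $x$ to $y$. It is *consistent* if $\Gamma(x',y')$ is the corresponding subarc whenever $x',y'\in K$ are interior points of $\Gamma(x,y)$, met in this order.

Any choice of minimizing geodesics of any complete Riemannian metric is consistent, because an interior subarc of a minimizing geodesic is the unique minimizer between its ends. We write $C_k^\Gamma$ for the infimum of $I_k$ over the motions contained in the planned arc, with arbitrary timing.

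**Theorem 5.1.** *Let $V=0$, let $K$ be compact with nonempty interior, and let $0\le\Theta<48$. There is $\varepsilon>0$ such that, for every transmission $k$ and every consistent planner $\Gamma$ on $K$, some distinct $x,y\in K$ satisfy*

$$C_k^\Gamma(x,y,1)>\Theta\operatorname{dist}(x,y)^2+\varepsilon.$$

*If $d=1$, the same holds with $C_k$ in place of $C_k^\Gamma$.*

Here $\varepsilon$ is independent of $k$, so arbitrarily fine corrugations are covered. For complete $g_0$, the constant 48 is sharp by Example 2.1.

**Proof:** Suppose that the conclusion fails for $k_j$, $\Gamma_j$ and $\varepsilon_j\to0$.

*Reduction to a line.* Fix $x,y\in K$ such that the closed ball about $x$ of radius $\rho=\operatorname{dist}(x,y)>0$ lies in $K$. Let $c_j:[0,\rho]\to K$ be the initial piece of $\Gamma_j(x,y)$, parameterized by arclength for $g_0+k_j$. Put $\cos\beta_j=|c_j'|_0$.

Let $0<\sigma_0<\sigma_1<\rho$. By consistency and Lemma 2.2(b), there is a scalar rest-to-rest motion $\sigma$ in $[0,\rho]$, from $\sigma_0$ to $\sigma_1$, with

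$$\int_0^1\frac{\ddot\sigma^2}{\sin^2\beta_j(\sigma)}\,dt\le\Theta\Big(\int_{\sigma_0}^{\sigma_1}\cos\beta_j\Big)^2+2\varepsilon_j. \tag{5.1}$$

*Magnification.* Along a subsequence, $\cos\beta_j\rightharpoonup P$ and $\sin^2\beta_j\rightharpoonup W$ weakly-$*$ in $L^\infty$. By convexity, $W\le1-P^2$ almost everywhere. Let $\sigma_0\in(0,\rho)$ be a common Lebesgue point, with values $P_0$ and $W_0\le1-P_0^2$. Then

$$P_0^2W_0\le1/4. \tag{5.2}$$

Put $\hat\beta_j(\sigma)=\beta_j(\sigma_0+\eta_j\sigma)$. By a diagonal argument, we can let $\eta_j\to0$ so slowly that $\varepsilon_j/\eta_j^2\to0$ and

$$\cos\hat\beta_j\rightharpoonup P_0,\qquad\sin^2\hat\beta_j\rightharpoonup W_0$$

on every bounded interval. Take $\sigma_1=\sigma_0+\eta_j$ in (5.1) and rescale. We obtain rest-to-rest motions $\hat\sigma_j$ from $0$ to $1$ with

$$\limsup_j\int_0^1\frac{(\hat\sigma_j'')^2}{\sin^2\hat\beta_j(\hat\sigma_j)}\,dt\le\Theta P_0^2, \tag{5.3}$$

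where primes now denote time derivatives. These motions are bounded in $H^2$. A subsequence converges, weakly in $H^2$ and strongly in $C^1$, to a rest-to-rest motion $\hat\sigma$ from $0$ to $1$.

*Passing to the limit.* Let $U=\{t:\hat\sigma'(t)\ne0\}$ and $p\in C_c(U)$. The support of $p$ lies in finitely many compact intervals on which, for large $j$, the $\hat\sigma_j$ are monotone with speed bounded below. Changing variables on each interval gives

$$\int p^2\sin^2\hat\beta_j(\hat\sigma_j)\,dt\longrightarrow W_0\int p^2dt.$$

The integrand in (5.3) is at least $2p\hat\sigma_j''-p^2\sin^2\hat\beta_j(\hat\sigma_j)$. Hence

$$\Theta P_0^2\ge\int_0^1\big(2p\hat\sigma''-W_0p^2\big)\,dt.$$

This extends to all $p\in L^2(U)$. Since $\hat\sigma''=0$ almost everywhere outside $U$, we may take $p=\alpha\hat\sigma''$ for any constant $\alpha$.

Letting $\alpha\to\infty$ excludes $W_0=0$. The choice $\alpha=1/W_0$, together with (2.1), gives $\Theta P_0^2W_0\ge12$. By (5.2), $\Theta\ge48$, a contradiction.

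*The case $d=1$.* Take $\rho$ small, and let $c_j$ be an embedded arc of length $\rho$ for $g_0+k_j$ starting at $x$. The only motions used above start at $c_j(\sigma_0)$ and cost $O(\eta_j^2)$. By Lemma 2.2(a), they have length $O(\eta_j)$ for $g_0+k_j$, so they stay in this arc for large $j$. Thus (5.1) holds for them without any planner, and the proof applies. $\square$

**Remark 5.2** (Unbiased designs). The biasing tensor $\nabla^*\tilde g$ of [3] must be nonzero for there to be any gain at all. If it vanishes, then $k$ and $g_0=g-k$ are parallel, so $\nabla$ is the Levi-Civita connection of $g_0$. The argument of Example 2.1, with (2.2), then gives $C_k\ge48\operatorname{dist}^2/T^3$ for every task.

### 5.2 Examples

**Example 5.3** (A Cartesian table). Let $Q=\mathbb R^2$ be Euclidean, and let $K$ be a square. If each axis has its own motor and its own nonlinear gearing, the cost is a sum over the axes. Theorem 5.1 with $d=1$ then excludes any uniform constant below 48. Coupling the same two motors through a diffeomorphism of the plane lowers the constant to 24, although the axes of the load are dynamically independent.

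**Example 5.4** (The yaw-pitch mechanism). Let $Q$ be the round sphere with its poles removed, and let $k_0$ come from motors on the yaw and pitch axes, as in [3]. Every two-motor transmission is flat, so none matches the inertia on any open set. Nevertheless, Corollary 4.2 shows that two motors reach the constant 24 on every compact subset of $Q$. Additional motors cannot lower it.

**Example 5.5** (The two-link arm). Give the links positive inertia, so that $g_0$ is nondegenerate on the joint torus. The serial and parallel actuations compared in [3] define two different metrics $k_0$. Either can be rescaled and deformed to satisfy (1.3) on the whole torus. With gravity added, Theorem 4.1 shows that the two arrangements still have the same limit of performance, namely $C_*$.

## Appendix A. Coordinate formulas for the deformation

We construct here the map used in Step 5 of Proposition 4.4.

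**Lemma A.1.** *Let $\zeta,b:[0,w]\to\mathbb R^{d-1}$ and $\psi:[0,w]\to[1,m]$ be smooth, and let $\theta$ be a diffeomorphism of $[0,w]$. Suppose that $(\zeta,b,\psi,\theta)=(0,0,1,\mathrm{id})$ near the ends, and that*

$$|\zeta|\le Cw,\qquad|\zeta'|\le C,\qquad|b|\le C,\qquad C^{-1}\le\theta'\le C.$$

*Put $Y(u)=(u,\zeta(u))$. There is a diffeomorphism $\Psi$ of $\mathbb R^d$, supported in the interior of $[0,w]\times\{|z|\le2Rw\}$, such that*

$$\Psi(\ell,0)=Y(\theta(\ell)),\qquad\partial_{z^i}\Psi(\ell,0)=\psi(\ell)\big(\partial_{z^i}+b_i(\ell)\,Y'(\theta(\ell))\big).$$

*The number $R$ depends only on $C$ and $d$. The Lipschitz constants of $\Psi$ and $\Psi^{-1}$ are bounded in terms of $C$, $d$ and $m$.*

**Proof:** Fix a smooth $\chi:\mathbb R^{d-1}\to[0,1]$, equal to $1$ near $0$ and supported in $|z|<2$. Let $\Phi^t$ be the flow of the vector field $\chi(z)z$. Choose $R\ge1$ with $C\sup|d\chi|\le R/2$. For $0<w'\le w$, define

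$$\begin{aligned}
\Psi_1(\ell,z)&=\big(\ell,\ w'\,\Phi^{\log\psi(\ell)}(z/w')\big),\\
\Psi_2(\ell,z)&=\big(\ell+\chi(z/w)(\theta(\ell)-\ell)+\chi(z/w')\,b(\ell)\cdot z,\ z\big),\\
\Psi_3(u,z)&=\big(u,\ z+\chi(z/(Rw))\,\zeta(u)\big).
\end{aligned}$$

Each map is the identity near the boundary of the box, and we extend it by the identity. Each has a block triangular Jacobian, whose blocks we now bound.

- The map $\Psi_1$ is a diffeomorphism of each slice $\ell=\mathrm{const}$, with bounds depending only on $m$ and $\chi$. Its off-diagonal block is $O(w'\sup|\psi'|)$, which is at most $1$ for small $w'$.
- The first component of $\Psi_2$ has $\ell$-derivative $1-\chi(z/w)+\chi(z/w)\theta'+O(w'\sup|b'|)$. For small $w'$, this lies in $[1/(2C),2C]$, so $\Psi_2$ is a diffeomorphism of each line $z=\mathrm{const}$. Its $z$-derivative is bounded because $|\theta(\ell)-\ell|\le w$ and $|b|\le C$.
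- On each slice $u=\mathrm{const}$, the map $\Psi_3$ differs from the identity by a $\frac12$-Lipschitz map, so it is a diffeomorphism. Its off-diagonal block is bounded by $C$.

Thus $\Psi=\Psi_3\circ\Psi_2\circ\Psi_1$ is a diffeomorphism with the stated bounds, and $\Psi(\ell,0)=Y(\theta(\ell))$. On the axis, $D\Psi_1$ multiplies $\partial_{z^i}$ by $\psi$, and $D\Psi_2$ sends $\partial_{z^i}$ to $\partial_{z^i}+b_i\partial_u$. Finally, $D\Psi_3$ fixes $\partial_{z^i}$ and sends $\partial_u$ to $Y'$. This gives the remaining formula. $\square$
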